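# Degree bounds for isospectral flows that sort zero-diagonal Jacobi matrices of even size in a prescribed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kac–van Moerbeke flow is a cubic isospectral o.d.e. It takes every unreduced zero-diagonal Jacobi matrix, exponentially fast, to a block-diagonal matrix whose blocks are sorted by magnitude. We ask what degree a polynomial isospectral o.d.e. needs in order to arrange the blocks in another prescribed order. We treat even sizes $n\ge 6$, and allow the o.d.e. to read an auxiliary copy of the Kac–van Moerbeke flow. The least degree for the worst order lies between $n-2$ and $n+3$. If convergence must be exponential for every spectrum, it lies between $n^2/50$ and $n^2/8+1$. All but a vanishing fraction of the orders need degree at least $n-4\log n$ and $cn^{3/2}$, respectively. The lower bounds apply in particular to autonomous equations. For autonomous equations, both quadratic bounds also hold for the task of making the sorted matrices locally exponentially stable.

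## § 1. Introduction and Main Result

The double bracket equation $\dot H=[H,[H,N]]$ of [Brockett, 1991] diagonalizes a generic symmetric matrix and sorts its eigenvalues. The diagonal matrix $N$ selects the order, so a quadratic equation is available for every order. These equations do not, however, preserve the class of zero-diagonal Jacobi matrices.

A flow that does preserve this class was studied in [Sutter et al., 2013], following [Kac and van Moerbeke, 1975]. In terms of the super-diagonal entries it reads

$$\dot a_i=a_i\,(a_{i-1}^2-a_{i+1}^2),\qquad i=1,\dots,n-1,\qquad a_0=a_n=0. \tag{1.1}$$

It also has a double bracket form (see [Penskoi, 2000] as well). If no $a_i(0)$ vanishes, the solution tends to a block-diagonal matrix whose $2\times2$ blocks increase in magnitude and keep their initial signs. In their third remark, Sutter et al. point out that (1.1) offers no ready counterpart of Brockett's freedom to choose the order. In this article we show that this freedom can be restored, but only at a high price in degree, and we determine the price.

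We first fix notation. Throughout, $n=2m\ge6$. Let $\mathcal D_1(a_1,\dots,a_{n-1})$ be the real symmetric tridiagonal matrix with zero diagonal and super-diagonal $a_1,\dots,a_{n-1}$. We identify the space $\mathrm{Tri}_0(n)$ of these matrices with $\mathbb R^{n-1}$. A matrix $H\in\mathrm{Tri}_0(n)$ is *unreduced* if no $a_i$ vanishes. Its eigenvalues are then $\pm\lambda_1,\dots,\pm\lambda_m$, where $\lambda$ lies in

$$\mathcal C:=\{\lambda\in\mathbb R^m\mid 0<\lambda_1<\dots<\lambda_m\}.$$

For a permutation $\pi\in S_m$ we put

$$H^\pi:=\mathcal D_1\big(\operatorname{sgn}(a_1)\lambda_{\pi(1)},\,0,\,\operatorname{sgn}(a_3)\lambda_{\pi(2)},\,0,\dots,0,\,\operatorname{sgn}(a_{n-1})\lambda_{\pi(m)}\big).$$

We let $\rho(\pi)$ be one plus the number of sign changes among the consecutive differences of $\pi^{-1}(1),\dots,\pi^{-1}(m)$.

A polynomial vector field on $\mathrm{Tri}_0(n)$ is *isospectral* if its flow preserves the characteristic polynomial. One example is the right-hand side of (1.1), which we call $V_1$. A *driven field* is a polynomial map $X:\mathrm{Tri}_0(n)\times\mathrm{Tri}_0(n)\to\mathrm{Tri}_0(n)$ such that $X(\cdot,G)$ is isospectral for every $G$. Its degree is its total degree in both arguments. It defines the system

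$$\dot H=X(H,G),\qquad \dot G=V_1(G),\qquad H(0)=G(0)=H_0. \tag{1.2}$$

The Frobenius norms of $H$ and $G$ are conserved, so solutions exist for all time. We call $X$ *autonomous* if it does not depend on $G$. Thus (1.2) covers every polynomial isospectral o.d.e. on $\mathrm{Tri}_0(n)$.

We say that $X$ *sorts in the order $\pi$* if $H(t)\to H_0^\pi$ for every unreduced $H_0$. We consider three least degrees:

- $d(\pi)$ is the least degree of a driven field that sorts in the order $\pi$.
- $d_{\exp}(\pi)$ is the least degree of a driven field that does so exponentially fast. The rate and the constant may depend on $H_0$.
- $d_{\rm loc}(\pi)$ is the least degree of an autonomous field for which every $H_0^\pi$ is a locally exponentially stable equilibrium within its isospectral set.

**(1.3) Theorem.** *Let $n=2m\ge6$.*

*(i) For every $\pi\in S_m$,*
$$d(\pi)\le n+3,\qquad d_{\exp}(\pi)\le \frac{n^2}{8}+1,\qquad d_{\rm loc}(\pi)\le \frac{n^2}{8}+1.$$

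*(ii) For every $\pi\in S_m$ we have $d(\pi)\ge\min\{2\rho(\pi)+1,\,n-2\}$. In particular, $d(\pi)\ge n-2$ if $\pi^{-1}$ is alternating, and cubic fields can sort only in increasing or decreasing order.*

*(iii) There is an explicit $\pi\in S_m$ with*
$$d_{\exp}(\pi)\ge\frac{n^2}{50}\qquad\text{and}\qquad d_{\rm loc}(\pi)\ge\frac{n^2}{50}.$$

*(iv) There is an absolute constant $c>0$ such that, with probability tending to $1$ as $m\to\infty$, a uniformly random $\pi\in S_m$ satisfies*
$$d(\pi)\ge n-4\log n,\qquad d_{\exp}(\pi)\ge cn^{3/2},\qquad d_{\rm loc}(\pi)\ge cn^{3/2}.$$

*Remarks and contributions.*

1. In the worst case, sorting costs degree $n+O(1)$ and exponentially fast sorting costs degree $\Theta(n^2)$. For the increasing order, (1.1) does both with degree $3$.

2. The lower bounds assume no Lax or double bracket form, and they do not assume that signs are preserved. The proof of (ii) uses only one convergent solution with an unreduced initial condition. The proof of (iii) uses one exponentially convergent solution for each spectrum. The globally convergent systems in (i) use the auxiliary matrix $G$, and we do not know whether it can be removed.

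3. The closest earlier results concern Toda-type flows generated by a fixed function of the matrix [Moser, 1975; Deift et al., 1983]. Their limits and rates can be read off in the coordinates of [Leite et al., 2008]: the eigenvalues end up ordered by the values of the function. If the spectrum is known in advance, interpolation therefore gives any order, with exponential convergence, in degree $n-1$. Part (ii) shows that no other polynomial isospectral flow can save more than one degree in the worst case. Part (iii) shows that serving all spectra with one equation costs a further factor of order $n$. We know of no earlier lower bounds of either kind.

4. The proof has two main new steps. Lemmas (2.7) and (2.8) show that every isospectral field of degree less than $n-2$ is a combination, with polynomial coefficients, of the flows of the Kac–van Moerbeke hierarchy. Proposition (2.11) bounds from below the degree of a polynomial vector field that is tangent to all hyperplanes $\lambda_i=\lambda_j$ and whose components have a prescribed order on $\mathcal C$. Such fields are the logarithmic vector fields of [Saito, 1980], and the minor argument in Lemma (2.8) is in the spirit of Saito's freeness criterion.

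*Outline of the article:* We prove the Theorem in §2 and work out three examples in §3. The questions left open are listed in §4.

## § 2. Proof of Theorem (1.3)

We begin with classical material. Let $H=\mathcal D_1(a_1,\dots,a_{n-1})$ and let $p$ be a polynomial in one variable. Split $P:=p(H^2)$ into its strictly upper, diagonal and strictly lower parts $P_+$, $P_0$ and $P_-$. Put $K_p(H):=P_+-P_-$, and define a vector field $V[p]$ by

$$V[p](H)_i:=a_i\,(P_{ii}-P_{i+1,i+1}),\qquad i=1,\dots,n-1. \tag{2.1}$$

The field $V_j:=V[x^j]$ is homogeneous of degree $2j+1$, and $V_1$ is the field in (1.1). These fields form the Kac–van Moerbeke hierarchy; see, e.g., [Michor and Teschl, 2007].

For unreduced $H$ we write $x_i:=\lambda_i^2$. We let $w_i>0$ be twice the square of the first entry of a unit eigenvector for $\lambda_i$.

**(2.2) Proposition** ([Moser, 1975], [Deift et al., 1983], [Stieltjes, 1894]).

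*(a) $V[p](H)=[H,K_p(H)]$. This identity also holds for complex $H$ and $p$.*

*(b) Let $\dot H=V[p_t](H)$, where the coefficients of $p_t$ are continuous in $t$ and $H(0)$ is unreduced. Then the spectrum and the signs of the $a_i$ are constant, and*
$$\frac{\mathrm d}{\mathrm dt}\log\frac{w_i}{w_j}=-2\big(p_t(x_i)-p_t(x_j)\big). \tag{2.3}$$

*(c) Let $H$ be unreduced. For $S\subseteq\{1,\dots,m\}$ let $\Delta_S:=\prod_{i<j,\ i,j\in S}(x_j-x_i)$, and put*
$$A_k:=\sum_{|S|=k}\Delta_S^2\prod_{i\in S}w_i,\qquad B_k:=\sum_{|S|=k}\Delta_S^2\prod_{i\in S}w_ix_i,\qquad A_0=B_0=1.$$
*Then*
$$a_{2k-1}^2=\frac{A_{k-1}B_k}{A_kB_{k-1}}\quad(1\le k\le m),\qquad a_{2k}^2=\frac{A_{k+1}B_{k-1}}{A_kB_k}\quad(1\le k<m). \tag{2.4}$$

*Proof.* Part (c) is Stieltjes' formula for the coefficients of a continued fraction, with the Hankel determinants expanded by the Cauchy–Binet formula. We verify (a) and (b) to fix the signs.

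Since $[H,P]=0$, we have $[H,K_p]=-[H,P_0+2P_-]$. The left side is symmetric. The right side vanishes above the super-diagonal and has super-diagonal (2.1). Its diagonal is zero, because $P_{ij}=0$ when $i-j$ is odd. This proves (a).

By (2.1), $a_i$ divides $\dot a_i$, so signs are preserved. By (a), the equation $\dot v=-K_{p_t}v$ transports unit eigenvectors without changing their eigenvalues. If $v$ belongs to $\lambda_i$, its first entry satisfies $\dot v_1=-(p_t(x_i)-P_{11})v_1$. This gives (2.3). ∎

Given $\pi$, we define
$$R_k:=\sum_{j>k}\frac{w_{\pi(j)}}{w_{\pi(k)}},\qquad k=1,\dots,m-1.$$

**(2.5) Lemma.** *Consider a sequence of unreduced matrices with a fixed spectrum, and let $k\le m-1$. The following are equivalent:*

*(a) $a_{2l}\to0$ and $a_{2l-1}^2\to x_{\pi(l)}$ for all $l\le k$;*

*(b) $R_l\to0$ for all $l\le k$.*

*If (b) holds with $k=m-1$, then $\|H-H^\pi\|=O(\max_l R_l^{1/2})$.*

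*Proof.* After splitting the sequence into finitely many subsequences, we may assume that $w_{\sigma(1)}\ge\dots\ge w_{\sigma(m)}$ for a fixed $\sigma\in S_m$. Put $\omega_l:=w_{\sigma(l+1)}/w_{\sigma(l)}$ and $\omega_0=\omega_m=0$.

In $A_l$ and in $B_l$, every term other than the one with $S=\{\sigma(1),\dots,\sigma(l)\}$ is $O(\omega_l)$ times that term. Hence (2.4) gives

$$a_{2l}^2\asymp\omega_l,\qquad a_{2l-1}^2=x_{\sigma(l)}+O(\omega_{l-1}+\omega_l), \tag{2.6}$$

with constants that depend only on the spectrum. So each of (a) and (b) says that $\omega_l\to0$ and $\sigma(l)=\pi(l)$ for all $l\le k$. If this holds with $k=m-1$, then $\sigma=\pi$ and $\omega_l\le R_l$, and the last claim follows from (2.6). ∎

Taking $p_t(x)=x$ in (2.3), we recover the fact that $G(t)\to H_0^{\rm id}$ in (1.2) when $H_0$ is unreduced.

The next two lemmas describe arbitrary driven fields. We write $G=\mathcal D_1(g_1,\dots,g_{n-1})$. A driven field of degree $d$ is a sum $\sum_\alpha g^\alpha X^\alpha(H)$ over monomials $g^\alpha$, where each $X^\alpha$ is isospectral and has degree at most $d-|\alpha|$. It therefore suffices to prove both lemmas for autonomous fields. We write $Xf$ for the derivative of a function $f$ along $X$.

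**(2.7) Lemma.** *Let $X$ be a driven field of degree at most $d$. Then $a_i$ divides $X_i$ for every odd $i$. Moreover, $a_{2k}$ divides $X_{2k}$ whenever $d<2k(m-k)$.*

*Proof.* Let $\Pi:=a_1a_3\cdots a_{n-1}$. Since $\det H=(-1)^m\Pi^2$ is conserved, we have $\sum_{i\text{ odd}}X_i\,\Pi/a_i=0$. This proves the first claim.

Now put $b:=a_{2k}$. Let $Y$ and $Z$ be the leading and trailing diagonal blocks of $H$, of sizes $2k$ and $n-2k$. Let $\beta(Y,Z)$ be the restriction of $X_{2k}$ to $b=0$. We must show that $\beta=0$.

Let $Y'$ be $Y$ without its last row and column, and let $Z'$ be $Z$ without its first row and column. The characteristic polynomials satisfy $\chi_H=\chi_Y\chi_Z-b^2\chi_{Y'}\chi_{Z'}$. Differentiating along $X$ gives
$$0=(X\chi_Y)\chi_Z+\chi_Y(X\chi_Z)-2bX_{2k}\,\chi_{Y'}\chi_{Z'}-b^2X(\chi_{Y'}\chi_{Z'}).$$
Suppose that $Y$ and $Z$ are unreduced and have a common eigenvalue. By strict interlacing, it is not a zero of $\chi_{Y'}\chi_{Z'}$. Evaluate the identity at this eigenvalue, divide by $b$, and let $b\to0$. We obtain $\beta(Y,Z)=0$.

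Let $\eta_1,\dots,\eta_k$ and $\zeta_1,\dots,\zeta_{m-k}$ be the positive eigenvalues of $Y$ and $Z$. Consider the unreduced pairs $(Y,Z)$ for which the $k(m-k)$ ratios $\zeta_j/\eta_i$ are distinct. They form an open set, which is nonempty, as one sees by perturbing suitable block-diagonal matrices.

For such a pair, the polynomial $s\mapsto\beta(sY,Z)$ vanishes at the $2k(m-k)$ points $\pm\zeta_j/\eta_i$. Its degree is at most $d<2k(m-k)$, so it vanishes at $s=1$ too. Thus $\beta$ vanishes on a nonempty open set. ∎

**(2.8) Lemma.** *Let $X$ be a driven field of degree at most $d$ such that $a_i$ divides $X_i$ for all $i$. Then*
$$X(H,G)=\sum_{j=1}^{m-1}c_j(H,G)\,V_j(H),$$
*where $c_j$ is a polynomial of degree at most $d-2j-1$. In particular, $c_j=0$ if $2j+1>d$.*

*Proof.* Let $M(H)$ be the $(n-1)\times(m-1)$ polynomial matrix with entries $V_j(H)_i/a_i$. A vector $(\xi_j)$ lies in its kernel exactly when $p(H^2)$ has constant diagonal, where $p(x)=\sum_{j=1}^{m-1}\xi_jx^j$. We claim that $M(H)$ has rank $m-1$ at complex points of two kinds.

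First let $H$ be unreduced, and suppose that $p(H^2)$ has constant diagonal. Then $[H,K_p]=V[p](H)=0$. The first coordinate vector is cyclic for $H$, so $K_p$ is a polynomial in $H$. Hence $K_p$ is both symmetric and skew-symmetric, so it is zero, and $p(H^2)$ is a scalar matrix. The minimal polynomial of $H$ has degree $n>2(m-1)$. Therefore $p$ is constant, and so $p=0$.

Next let $H=\mathcal D_1(a_1,0,a_3,0,\dots,a_{n-1})$, with $a_1^2,a_3^2,\dots,a_{n-1}^2$ distinct and one of them possibly zero. A constant diagonal means that $p$ takes the same value at $m$ distinct points. Again $p=0$, and the claim is proved.

At a point of the second kind with nonzero odd entries, the Jacobian of $(\operatorname{tr}H^{2j})_{j=1}^m$ with respect to the odd entries is

$$\big(4j\,a_{2k-1}^{2j-1}\big)_{j,k=1}^m, \tag{2.9}$$

which is nonsingular. So, over the field of rational functions, the vector fields that annihilate these $m$ traces form a space of dimension $(n-1)-m=m-1$. By the claim, $V_1,\dots,V_{m-1}$ is a basis of this space. Hence $X=\sum_jc_jV_j$ with unique rational functions $c_j$.

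The vector $Mc=(X_i/a_i)_i$ is polynomial. By Cramer's rule, the product of $c_j$ with any maximal minor of $M$ is a polynomial. Suppose that an irreducible complex polynomial $f$ divides the reduced denominator of some $c_j$. Then $f$ divides every maximal minor, so $M$ has rank less than $m-1$ on the hypersurface $f=0$.

This hypersurface therefore contains no unreduced point. By the Nullstellensatz, it is a coordinate hyperplane. But every coordinate hyperplane contains a point of the second kind, which is a contradiction. Thus the $c_j$ are polynomials.

The degree bounds follow by comparing homogeneous components, since the $V_j$ are homogeneous and linearly independent over the rational functions. ∎

We now turn exponential convergence into an algebraic condition. For $\lambda\in\mathbb R^m$ put $\Lambda^\pi:=\mathcal D_1(\lambda_{\pi(1)},0,\lambda_{\pi(2)},0,\dots,\lambda_{\pi(m)})$.

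**(2.10) Lemma.** *Let $X$ be a driven field of degree $d$. Suppose that for every $\lambda\in\mathcal C$ there is an unreduced $H_0$ for which the solution $H(t)$ of (1.2) converges exponentially to $\Lambda^\pi$. Then there are $\theta_1,\dots,\theta_m\in\mathbb R[\lambda_1,\dots,\lambda_m]$, of degree at most $d-1$, such that*

*(a) $\lambda_i-\lambda_j$ divides $\theta_i-\theta_j$ for all $i\ne j$;*

*(b) $\theta_{\pi(k)}<\theta_{\pi(k+1)}$ on $\mathcal C$ for every $k$ with $d<2k(m-k)$.*

*Proof.* Let $d<2k(m-k)$. By Lemma (2.7), $X_{2k}=a_{2k}F_k(H,G)$ for a polynomial $F_k$.

Fix $\lambda\in\mathcal C$ and take the corresponding solution. The odd entries of $H(t)$ never vanish, because $\det H(t)\neq0$. So they are positive at $t=0$, and $G(t)\to\Lambda^{\rm id}$. Since $a_{2k}(0)\neq0$,
$$\frac1t\log\frac{a_{2k}(t)}{a_{2k}(0)}=\frac1t\int_0^tF_k(H(s),G(s))\,\mathrm ds\longrightarrow F_k(\Lambda^\pi,\Lambda^{\rm id}).$$
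Exponential convergence now forces $F_k(\Lambda^\pi,\Lambda^{\rm id})<0$.

Let $\varepsilon$ range over the $2^{m-1}$ linear maps of $\mathrm{Tri}_0(n)$ that change the signs of some of the even entries. Let $\tilde X(H,G)$ be the average of $\varepsilon X(\varepsilon H,G)$. Each $\varepsilon$ preserves the spectrum, so $\tilde X$ is a driven field of degree at most $d$.

For every $l$, the component $\tilde X_{2l}$ is odd in $a_{2l}$, and hence divisible by it. By Lemmas (2.7) and (2.8), $\tilde X=\sum_jc_jV_j$ with $\deg c_j\le d-2j-1$. Put
$$\theta_i(\lambda):=\sum_{j=1}^{m-1}c_j(\Lambda^\pi,\Lambda^{\rm id})\,\lambda_i^{2j}.$$
These polynomials have degree at most $d-1$ and satisfy (a).

Finally, evaluate the polynomial $\tilde X_{2k}/a_{2k}$ at $(\Lambda^\pi,\Lambda^{\rm id})$. By (2.1), its value is $\theta_{\pi(k)}-\theta_{\pi(k+1)}$. Since every $\varepsilon$ fixes $\Lambda^\pi$, its value is also $F_k(\Lambda^\pi,\Lambda^{\rm id})$. This proves (b). ∎

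The following proposition is the source of the quadratic growth. If a pair of values encloses $q$ other values, its difference must vanish to order $q+1$ when the corresponding eigenvalues merge. For nested pairs these orders add up.

**(2.11) Proposition.** *Let $\theta_1,\dots,\theta_m\in\mathbb R[\lambda_1,\dots,\lambda_m]$ have degree at most $D$, and suppose that $\lambda_i-\lambda_j$ divides $\theta_i-\theta_j$ for all $i\neq j$. Let $i_1<j_1<i_2<j_2<\dots<i_r<j_r$ be indices, where $r\ge1$. Let $I$ be a set of $q\ge1$ indices, all larger than $j_r$. If*

$$\theta_{i_r}<\dots<\theta_{i_1}<\theta_l<\theta_{j_1}<\dots<\theta_{j_r}\quad\text{on }\mathcal C\text{ for all }l\in I, \tag{2.12}$$

*then $D\ge r(q+1)$.*

*Proof.* We first eliminate the indices that do not occur in (2.12). With $\lambda_0:=0$, express each unused $\lambda_i$ by linear interpolation, in the index, between its nearest used neighbours. Beyond the last used index $i^*$, put $\lambda_i:=\lambda_{i^*}+i-i^*$. If the used variables are positive and increasing, the resulting point lies in $\mathcal C$. The substitution preserves the degree bound, the divisibility among used indices, and (2.12). So we may assume that
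$$m=2r+q,\qquad i_s=2s-1,\qquad j_s=2s,\qquad I=\{2r+1,\dots,m\}.$$
In the variables $u_i:=\lambda_i-\lambda_{i-1}$, the set $\mathcal C$ is the open positive orthant.

We use one elementary fact. Let $0\le f\le h$ on the orthant, where $f$ and $h\neq0$ are polynomials. Let $U$ be a set of variables, and let $\nu$ be the least total degree in $U$ of a monomial of $h$. Then:

> (∗) Every monomial of $f$ has degree at least $\nu$ in $U$. The parts $f^0$ and $h^0$ of degree exactly $\nu$ in $U$ satisfy $0\le f^0\le h^0$ on the orthant.

To see this, multiply the variables in $U$ by $t$, divide by $t^\nu$, and let $t\downarrow0$.

For $1\le s\le r+1$ let $U_s:=\{u_i\mid 2s\le i\le m\}$, and let $\operatorname{ord}_sf$ be the least degree in $U_s$ of a monomial of $f$. For $s\le r$ put $T_s:=\theta_{2s}-\theta_{2s-1}$. We claim that

$$\operatorname{ord}_sT_s\ge\operatorname{ord}_{s+1}T_s+q+1. \tag{2.13}$$

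Fix $s$ and let $\nu:=\operatorname{ord}_sT_s$. For $l\in I$ put
$$\phi_l:=\theta_l-\theta_{2s-1},\qquad L_l:=\lambda_l-\lambda_{2s}=u_{2s+1}+\dots+u_l.$$
By hypothesis, $0<\phi_l<T_s$ on the orthant, and
$$u_{2s}\mid T_s,\qquad (u_{2s}+L_l)\mid\phi_l,\qquad L_l\mid (T_s-\phi_l).$$
Let $T^0\ne0$ and $\phi_l^0$ be the parts of $T_s$ and $\phi_l$ of degree $\nu$ in $U_s$. The three divisors are linear forms in $U_s$, so the same divisibility relations hold for $T^0$ and $\phi^0_l$. By (∗), $0\le\phi_l^0\le T^0$.

Write $T^0=u_{2s}^\mu\tau$, where $\mu\ge1$ and $u_{2s}\nmid\tau$. Applying (∗) with $U=\{u_{2s}\}$ gives $\phi_l^0=u_{2s}^\mu\psi_l$ for some polynomial $\psi_l$. Both $L_l$ and $u_{2s}+L_l$ are coprime to $u_{2s}$. Therefore
$$(u_{2s}+L_l)\mid\psi_l,\qquad L_l\mid(\tau-\psi_l).$$
When $u_{2s}=0$, the two divisors coincide. Hence $L_l$ divides the nonzero polynomial $\tau|_{u_{2s}=0}$ for every $l\in I$.

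The $q$ forms $L_l$ are pairwise non-proportional, and each involves $u_{2s+1}$. So $\tau|_{u_{2s}=0}$ has degree at least $q$ in $u_{2s+1}$. Consequently some monomial of $T^0$ is divisible by $u_{2s}u_{2s+1}^q$. It is a monomial of $T_s$, and its degree in $U_{s+1}$ is at most $\nu-q-1$. This proves (2.13).

For $s<r$, (2.12) gives $0<T_s<T_{s+1}$. By (∗), $\operatorname{ord}_{s+1}T_s\ge\operatorname{ord}_{s+1}T_{s+1}$. Combining this with (2.13) for $s=1,\dots,r$, we obtain
$$D\ge\operatorname{ord}_1T_1\ge r(q+1).\qquad∎$$

*Proof of Theorem (1.3).*

**Part (i), the bound on $d(\pi)$.** Put $z_l:=g_{2\pi(l)-1}^2$. Along (1.2), with $H_0$ unreduced, $z_l(t)\to x_{\pi(l)}$. Define
$$e_k:=(a_{2k-1}^2-z_k)^2+a_{2k}^2,\qquad Q_j(x):=(-1)^{m-\pi(j)}\prod_{l\ne j}(x-z_l),$$
and let
$$X:=V[p],\qquad p:=\sum_{1\le k<j\le m}e_kQ_j.$$
This is a driven field of degree at most $4+2(m-1)+1=n+3$.

The $e_k$ are bounded along solutions. Hence, as $t\to\infty$,
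$$p_t(x_{\pi(j)})=\gamma_j\sum_{k<j}e_k(t)+o(1),\qquad \gamma_j:=\prod_{l\ne j}|x_{\pi(j)}-x_{\pi(l)}|>0.$$

We show by induction on $k$ that $R_k(t)\to0$. Assume that $R_l\to0$ for all $l<k$. By Lemma (2.5), $e_l\to0$ for $l<k$. With $\gamma:=\min_j\gamma_j$, equation (2.3) then gives
$$\frac{\mathrm d}{\mathrm dt}\log R_k\le-2\gamma\,e_k(t)+o(1).$$

Fix $\delta>0$. There is $\eta>0$ such that, for all large $t$, $R_k(t)\ge\delta$ implies $e_k(t)\ge\eta$. Otherwise there would be a sequence of times tending to infinity along which (a) of Lemma (2.5) holds and (b) fails.

So, for large $t$, $\log R_k$ decreases at rate at least $\gamma\eta$ whenever $R_k\ge\delta$. Hence $\limsup R_k\le\delta$, which completes the induction. Signs are preserved, so Lemma (2.5) gives $H(t)\to H_0^\pi$.

**Part (i), the bounds on $d_{\exp}(\pi)$ and $d_{\rm loc}(\pi)$.** For indeterminates $z_1,\dots,z_m$ put

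$$\kappa_k:=\prod_{i\le k<j}\operatorname{sgn}\big(\pi(j)-\pi(i)\big)(z_j-z_i),\qquad \vartheta_j:=\sum_{k<j}\kappa_k,\qquad \Phi(x,z):=\sum_{j=1}^m\vartheta_j\prod_{l\ne j}\frac{x-z_l}{z_j-z_l}. \tag{2.14}$$

For $i<j$, the difference $\vartheta_j-\vartheta_i=\sum_{i\le k<j}\kappa_k$ is divisible by $z_j-z_i$. Only the $i$-th and $j$-th terms of $\Phi$ can have a pole along $z_i=z_j$. These poles are simple, and their residues cancel. Hence $\Phi$ is a polynomial.

Each $\kappa_k$ is homogeneous of degree $k(m-k)$, so $\deg\Phi\le m^2/4$. Moreover,
$$\Phi(z_{k+1},z)-\Phi(z_k,z)=\kappa_k(z),$$
and at $z=(x_{\pi(1)},\dots,x_{\pi(m)})$ this takes a positive value $\bar\kappa_k$.

Take $z_l:=g_{2\pi(l)-1}^2$ and $X:=V[\Phi(\cdot,z)]$. This driven field has degree at most $m^2/2+1=n^2/8+1$. By (2.3),
$$\frac{\mathrm d}{\mathrm dt}\log\frac{w_{\pi(k+1)}}{w_{\pi(k)}}\longrightarrow-2\bar\kappa_k<0.$$
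So every $R_k$ decays exponentially. By Lemma (2.5), $H(t)\to H_0^\pi$ exponentially.

Now take $z_l:=a_{2l-1}^2$ instead. This gives an autonomous field with the same degree bound. By (2.9) and the implicit function theorem, the even entries are local coordinates on the isospectral set near $H_0^\pi$. In these coordinates the flow is $\dot a_{2k}=a_{2k}(-\bar\kappa_k+o(1))$ near the origin. Thus $H_0^\pi$ is locally exponentially stable.

**Part (ii).** Let $X$ sort in the order $\pi$ and have degree $d<n-2$. For $1\le k<m$ we have $2k(m-k)\ge n-2>d$. By Lemmas (2.7) and (2.8), every solution satisfies $\dot H=V[p_t](H)$ with $\deg p_t\le(d-1)/2$.

Fix an unreduced $H_0$. By Lemma (2.5), $w_{\pi(k+1)}/w_{\pi(k)}\to0$ for all $k$. Integrating (2.3), we see that for large $t$ the polynomial $\Psi:=\int_0^tp_s\,\mathrm ds$ satisfies

$$\Psi(x_{\pi(1)})<\dots<\Psi(x_{\pi(m)}),\qquad \deg\Psi\le\frac{d-1}{2}. \tag{2.15}$$

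Thus $\Psi(x_1),\dots,\Psi(x_m)$ are ordered like $\pi^{-1}(1),\dots,\pi^{-1}(m)$. By the mean value theorem, $\Psi'$ is nonzero and changes sign at least $\rho(\pi)-1$ times. Hence $\deg\Psi\ge\rho(\pi)$, and $d\ge2\rho(\pi)+1$.

If $\pi^{-1}$ is alternating, then $\rho(\pi)=m-1$ and the bound is $n-2$. If $\pi$ is not monotone, then $\rho(\pi)\ge2$ and the bound is at least $4$.

**Part (iii).** A field that attains $d_{\exp}(\pi)$ satisfies the hypothesis of Lemma (2.10). So does a field that attains $d_{\rm loc}(\pi)$, because the local coordinates above provide unreduced isospectral matrices arbitrarily close to $\Lambda^\pi$. Let $d$ denote either of these two degrees.

Put
$$k_0:=\lceil m/10\rceil,\qquad m':=m-2k_0+2,\qquad r:=\lfloor(m'+2)/4\rfloor,\qquad q:=m'-2r.$$
Then $m'>4m/5$ and $r,q\ge1$. Let $\pi$ be any permutation whose values at the positions $k_0,\dots,m-k_0+1$ are in the same relative order as

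$$2r-1,\ \dots,\ 3,\ 1,\quad 2r+1,\ 2r+2,\ \dots,\ 2r+q,\quad 2,\ 4,\ \dots,\ 2r. \tag{2.16}$$

Suppose that $d<n^2/50=2m^2/25$. For $k_0\le k\le m-k_0$ we have $2k(m-k)\ge9m^2/50>d$. So the polynomials of Lemma (2.10) satisfy
$$\theta_{\pi(k_0)}<\dots<\theta_{\pi(m-k_0+1)}\quad\text{on }\mathcal C.$$
By (2.16), this gives (2.12). Since $|r-(m'+1)/4|\le1/2$, Proposition (2.11) yields
$$d-1\ge r(m'+1-2r)\ge\frac{(m'+1)^2}{8}-\frac12\ge\frac{m'^2}{8}>\frac{2m^2}{25},$$
a contradiction.

**Part (iv), the bound on $d(\pi)$.** We use the theorem of [Cover, 1967]. For $m$ points in general position in $\mathbb R^D$, the number of strict orderings induced by linear functionals is $2\sum_{k=0}^{D-1}E_k$. Here $E_k$ is the $k$-th elementary symmetric function of $2,3,\dots,m-1$. Strict orderings survive small perturbations, so this number is an upper bound for any $m$ points. Moreover,
$$2\sum_{k=0}^{D-1}E_k\le2^{D+2-m}\sum_{k=0}^{m-2}2^{m-2-k}E_k=2^{D+2-m}\prod_{i=2}^{m-1}(i+2)\le2^{D-m}(m+1)!.$$

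Let $m$ be large, fix one spectrum, and put $D:=\lfloor m-2\log n\rfloor$, where $\log$ is the natural logarithm. If $d(\pi)<n-4\log n$, then by (2.15) a linear functional puts the points $(x_i,x_i^2,\dots,x_i^D)$ in the order $\pi$. The fraction of such $\pi$ is at most $(m+1)\,n^{-2\log2}$, which tends to $0$.

**Part (iv), the bounds on $d_{\exp}(\pi)$ and $d_{\rm loc}(\pi)$.** Give the positions $1,\dots,m$ independent labels, uniform on $[0,1]$. Let $\pi(k)$ be the rank of the label at position $k$, so that $\pi$ is uniform on $S_m$.

Put $N:=\lfloor\sqrt{m/5}\rfloor$. Divide the $3N^2$ positions that follow $\lfloor m/5\rfloor$ into a left, a middle and a right third. Cut each outer third into $N$ intervals of length $N$, numbered from the middle outwards.

Call $s\in\{1,\dots,N\}$ *good* if the $s$-th left interval contains a label in $\big[\frac{2s-2}{4N},\frac{2s-1}{4N}\big)$ and the $s$-th right interval contains a label in $\big[\frac{2s-1}{4N},\frac{2s}{4N}\big)$. These $N$ events are independent, and each has probability at least $(1-e^{-1/4})^2>1/25$. So, with probability tending to $1$, there are $r\ge N/25$ good indices, and $q\ge N^2/3$ labels in the middle third exceed $1/2$.

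Let $d$ be $d_{\exp}(\pi)$ or $d_{\rm loc}(\pi)$, and suppose that $d<8m^2/25$. Then Lemma (2.10)(b) applies whenever $m/5\le k\le4m/5$. Hence $\theta_{\pi(k)}$ increases with $k$ across our $3N^2$ positions.

For each good $s$, take the ranks of two labels that witness it as a pair of indices. Let $I$ consist of the ranks of the $q$ large labels in the middle third. Then (2.12) holds, and Proposition (2.11) gives $d\ge N^3/75$. In either case
$$d\ge\min\{8m^2/25,\ N^3/75\}\ge cn^{3/2}$$
for large $m$. ∎

## § 3. Examples

**(3.1) Example.** Let $n=6$ and $\pi=(1,3,2)$, so that the largest block is to end in the middle. By Theorem (1.3)(ii), no cubic field achieves this. Formula (2.14) gives
$$\kappa_1=(z_2-z_1)(z_3-z_1),\qquad \kappa_2=(z_3-z_1)(z_2-z_3),$$
$$\Phi(x,z)=(x-z_1)(2z_2+z_3-z_1-2x).$$
With $z=(g_1^2,g_5^2,g_3^2)$ we obtain the quintic system
$$\dot H=(g_1^2+g_3^2+2g_5^2)\,V_1(H)-2V_2(H),\qquad\dot G=V_1(G),$$
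which sorts exponentially fast in the order $\pi$. If $H_0$ has positive super-diagonal and spectrum $\{\pm1,\pm2,\pm3\}$, then $H(t)\to\mathcal D_1(1,0,3,0,2)$. The entries $a_2$ and $a_4$ decay with asymptotic rates $24$ and $15$.

**(3.2) Example.** Let $n=200$. The construction (2.16) has $k_0=10$, $r=21$ and $q=40$. For the resulting order, Theorem (1.3)(i) provides a driven field of degree at most $203$ that sorts. If a field of degree $d<1800$ sorts exponentially fast, Lemma (2.10) and Proposition (2.11) give $d-1\ge21\cdot41$. So exponential convergence needs degree at least $862$.

**(3.3) Example.** The degree hypothesis in Lemma (2.7) cannot be dropped. The lemma and its proof also apply to $4\times4$ matrices, where the threshold $2k(m-k)$ equals $2$. The quadratic equation
$$(\dot a_1,\dot a_2,\dot a_3)=(-a_1a_2,\ a_1^2-a_3^2,\ a_2a_3)$$
conserves $a_1^2+a_2^2+a_3^2$ and $a_1a_3$, so it is isospectral. Yet it has solutions that cross $a_2=0$. The threshold is smallest near the ends of the matrix, which is why the pattern (2.16) is placed in the middle.

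## § 4. Conclusions and Future Direction

On zero-diagonal Jacobi matrices of even size $n\ge6$, no cubic isospectral equation can do what (1.1) does for a non-monotone order. With an auxiliary copy of (1.1), every order is attainable. The worst order then costs degree $n+O(1)$ for convergence and $\Theta(n^2)$ for exponential convergence. For autonomous equations, local exponential stability costs $\Theta(n^2)$ in the worst case.

Three questions remain. First, we do not know whether every order can be attained globally by an autonomous polynomial flow; any such flow is subject to our lower bounds. Second, for a random order we have located $d_{\exp}(\pi)$ only between $cn^{3/2}$ and $n^2/8+1$. Third, we have not treated odd $n$, where the zero eigenvalue changes the argument of Lemma (2.7).
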